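# FINITE-BUDGET RATE-OPTIMALITY IN RANKING AND SELECTION WITH CORRELATED GAUSSIAN PRIORS AND EXPONENTIAL-FAMILY OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Complete expected improvement (CEI) was designed for large problems with Gaussian Markov priors, but its rate-optimality was established for independent normal alternatives, in a limit that erases the prior. We develop a finite-budget theory for nonsingular Gaussian priors and exponential-family output with an unrestricted natural parameter, such as normal, Bernoulli or Poisson. We assume that the values are drawn from the prior, that the realized values and noise scales are bounded, and that some difference of values has non-negligible prior variance. For any adaptive rule on $M$ alternatives, with high probability, the square root of the posterior error exponent is within $O(\sqrt{\log M})$ of the square root of an explicit concave function of the sample counts. A variant of CEI that knows the budget $n$ attains the maximum of this function up to a factor $1-O(1/\log(nM))$, provided that this maximum exceeds $\log^5(2nM)$ and the best value leads by $1/(nM)$. The constants do not otherwise depend on the prior or on $M$, so $n$ may be far smaller than $M$. No rule that ignores the budget has this guarantee.

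## 1 INTRODUCTION

A simulation budget is often too small to visit every decision even once. Optimization is then possible only through a statistical model that carries information from simulated decisions to the others. One would like to know how quickly such a model can become confident of the best decision, and how the budget should be spent to achieve this.

For ranking and selection (R&S) with independent alternatives, Glynn and Juneja (2004) found the static proportions that maximize the decay rate of the error probability. Chen and Ryzhov (2017, 2019) proved that mCEI, a modification of the CEI criterion of Salemi, Nelson, and Staum (2014), learns these proportions when the output is normal. Their 2017 paper ends with two questions. The first concerns the Gaussian Markov priors for which CEI was invented, where even the right notion of rate was missing. The second concerns non-Gaussian output.

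Later work has clarified the criterion. Adaptive rules cannot match the static frequentist exponent on all instances (Goldberger 2026), and tracking the optimal proportions can even force that exponent to be zero (Li and Wan 2026). What can be optimized on every instance is the *posterior* probability of incorrect selection (Russo 2020; Qin, Klabjan, and Russo 2017), and we adopt this criterion.

Asymptotically optimal allocations are now available for non-normal output (Russo 2020; Chen and Ryzhov 2023; Bandyopadhyay, Juneja, and Agrawal 2024) and for linear models (Li, Jamieson, and Jain 2024). These results fix the problem and let the budget grow, and in that limit a nonsingular prior has no effect on the rate. The finite-time bounds of Degenne, Koolen, and Ménard (2019) have the exact leading constant, but their remainders are polynomial in the number of alternatives. Bounds that scale to large structured problems lose constant or logarithmic factors (Katz-Samuels et al. 2020; Camilleri, Katz-Samuels, and Jamieson 2021; Jun et al. 2021).

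The classical limit can be very misleading. Suppose that alternative 1 is best, all gaps are near one, and alternatives $3,\dots,M$ are almost identical under the prior but independent of the first two. The classical proportions give alternative 2 a share of order $1/M$, and the exponent is $O(n/M)$. Sampling only alternatives 1, 2 and 3 gives an exponent of order $n$.

This paper addresses both questions in the regime where the prior matters, under the assumptions of Section 2. Theorem 1 identifies the posterior error exponent of every allocation rule at every budget. Theorem 2 shows that a variant of CEI attains the best exponent with the exact leading constant, once that exponent exceeds a polylogarithmic threshold and the smallest gap is not extremely small. To our knowledge, these are the first such results that are uniform over priors and depend on $M$ only through $\log M$. Theorem 3 shows that no rule that ignores the budget, including mCEI, has this uniform guarantee.

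## 2 PRELIMINARIES

There are $M\ge2$ alternatives with values $\mu\sim\mathcal N(\theta^0,Q^{-1})$, where $Q$ is positive definite. Sparse $Q$ gives a Gaussian Markov random field. Let $x_*$ be the almost surely unique best alternative, $\Delta_x=\mu_{x_*}-\mu_x$, and $\Delta_{\min}=\min_{x\ne x_*}\Delta_x$. We write $\Delta_x(a)$ for the gaps of another vector $a$.

Given $\mu$, replications are independent. A replication of $x$ has density $\exp\{w\mu_x-A_x(\mu_x)\}$ with respect to some reference measure. Here $A_x=A/\lambda_x^2$ is known, and $A:\mathbb R\to\mathbb R$ is smooth with $A''>0$. This covers Bernoulli output with log-odds $\mu_x$, Poisson output with log-mean $\mu_x$, and (after rescaling) $\mathcal N(\mu_x,\lambda_x^2)$ output.

We fix $B\ge1$ and assume throughout that
$$B^{-1}\le\lambda_x^2\le B,\qquad \max\{1,\max_z\operatorname{Var}\mu_z\}\le B\max_{x,y}\operatorname{Var}(\mu_x-\mu_y).\tag{1}$$
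The second condition asks only that *one* pair of alternatives be appreciably uncertain. It allows $Q$ to be arbitrarily ill-conditioned. The letters $c,C$ denote positive constants that depend only on $A$ and $B$ and may change from line to line.

Let $\mathscr F^n$ be the history of $n\ge1$ replications under a possibly randomized adaptive rule. Let $N^n$ be the vector of sample counts, $\theta^n$ the posterior mean, and $x_*^n=\arg\max_x\theta_x^n$. For an $\mathscr F^n$-measurable selection $\hat x$, which is $x_*^n$ unless stated otherwise, put
$$p^n=P(x_*\ne\hat x\mid\mathscr F^n),\qquad v^n=\max_x\mathbb E\big((\mu_x-\mu_{x_*^n})_+\mid\mathscr F^n\big).$$
Thus $v^n$ is the largest CEI. Probabilities include the draw of $\mu$. A statement holds *on $E$ with confidence $1-\beta$* if the probability that $E$ occurs and the statement fails is at most $\beta$.

We now define the rate. The Kullback–Leibler divergence from parameter $a$ to parameter $a+u$ is $D_z(a,u)=A_z(a+u)-A_z(a)-A_z'(a)u$. For vectors $a,h$ and an allocation $\xi\in\mathbb R_+^M$ with total $|\xi|$, let
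$$I_{a,\xi}(h)=\tfrac12h^\top Qh+\sum_z\xi_zD_z(a_z,h_z).$$
A *problem* $(a,y,g)$ consists of values $a$, an incumbent $y$, and margins $g_x>0$ for $x\ne y$. Define
$$t_x=\min\{I_{a,\xi}(h):h_x-h_y\ge g_x\},\qquad G(a,y,g,\xi)=\min_{x\ne y}t_x.\tag{2}$$
We call $h$ *feasible* if $h_x-h_y\ge g_x$ for some $x\neq y$. When $y$ is the best alternative under $a$ and $g=\Delta(a)$, we write $G(a,\xi)$. Our benchmark is
$$\Gamma_n=\max_{|\xi|=n}G(\mu,\xi).$$
The function $G$ is positive, and it is concave in $\xi$ because it is a minimum of affine functions. For normal output,
$$t_x=\frac{g_x^2}{2s_x^2},\qquad s_x^2=(e_x-e_y)^\top\big(Q+\operatorname{diag}(\xi_z/\lambda_z^2)\big)^{-1}(e_x-e_y).\tag{3}$$
Formally setting $Q=0$ gives the rate of Glynn and Juneja (2004).

## 3 ALGORITHM AND MAIN RESULTS

Section 3.1 describes the procedure and Section 3.2 states the guarantees. Sections 3.3 and 3.4 prove them.

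### 3.1 Look-Ahead Complete Expected Improvement

For normal output, the CEI of an alternative with margin $g_x$ is $s_xf(-g_x/s_x)$, where $f(z)=z\Phi(z)+\phi(z)$ and $\Phi,\phi$ are the standard normal distribution and density. Divided by $g_x$, this is a decreasing function of $t_x$. We therefore choose the challenger with the smallest $t_x$, for every output family, as Chen and Ryzhov (2023) do with their rate functions.

---

**Step 0:** Given $n$, $\ell\ge\log(2M)$ and $\kappa\in[e^{-\ell},1]$, split the budget into $J=\lceil\ell/\kappa\rceil$ batches whose sizes differ by at most one. The defaults are $\ell=\log(2nM)$ and $\kappa=1/\ell$.

**Step 1:** At the start of batch $j$, let $\theta$ be the posterior mean, except that $\theta=0$ when $j=1$. Set $y=\arg\max_x\theta_x$, $\varepsilon_j=e^{1-j}$, and $g_x=\theta_y-\theta_x+\varepsilon_j$. Let $w$ be the uniform distribution on the alternatives.

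**Step 2:** For each replication in the batch, simulate an alternative drawn from $w$. Compute (2) for $(\theta,y,g,nw)$, and let $h$ attain the smallest $t_x$. Multiply each $w_z$ by $1+\kappa D_z(\theta_z,h_z)$ and renormalize.

**Step 3:** After the last batch, select $x_*^n$.

Figure 1: The look-ahead CEI (LCEI) procedure. Ties go to the smallest index.

---

LCEI evaluates challengers as if the whole budget had been spent in proportions $w$. It then rewards every alternative that supplies evidence against the strongest challenger. Under correlation, the best source of evidence may be neither the challenger nor the incumbent, as is known from linear bandits (Soare, Lazaric, and Munos 2014).

The update extends the balance condition of mCEI. With $Q=0$ and normal output, only $y$ and the challenger $x$ are rewarded, in the ratio $(w_x/\lambda_x)^2:(w_y/\lambda_y)^2$. At a fixed $w$, equal total rewards for all alternatives therefore require $(w_y/\lambda_y)^2=\sum_{x\ne y}(w_x/\lambda_x)^2$.

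Multiplicative updates against a best response were used for pure exploration by Ménard (2019) and Degenne, Koolen, and Ménard (2019). The shrinking offset follows Katz-Samuels et al. (2020). Our contribution is the analysis that is uniform in $M$ and $Q$.

### 3.2 Main Results

**Theorem 1** (Rate of an arbitrary rule.) Assume (1), and let $n\ge1$ and $\ell\ge\log(2M)$. Under any allocation rule, each of the following holds on $\{\|\mu\|_\infty\le B\}$ with confidence $1-e^{-\ell}$.

(a) For any given selection rule, $\sqrt{\log(1/p^n)}\le\sqrt{G(\mu,N^n)}+C\sqrt\ell$.

(b) For the selection $x_*^n$, $\sqrt{\log(1/p^n)}\ge\sqrt{G(\mu,N^n)}-C\sqrt\ell$.

**Corollary 1** (Rate of CEI.) In the same setting, on $\{\|\mu\|_\infty\le B,\ \Delta_{\min}\ge e^{-\ell}\}$ and with confidence $1-e^{-\ell}$,
$$\Big|\sqrt{\log_+(1/v^n)}-\sqrt{G(\mu,N^n)}\Big|\le C\sqrt\ell.$$

**Theorem 2** (Uniform rate-optimality.) Assume (1), and run LCEI. On the event
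$$\|\mu\|_\infty\le B,\qquad\Delta_{\min}\ge e^{-\ell},\qquad\Gamma_n\ge\kappa^{-3}\ell^2,\tag{4}$$
with confidence $1-e^{-\ell}$, both $\log(1/p^n)$ and $\log_+(1/v^n)$ are at least $(1-C\kappa)\Gamma_n$.

On (4), Theorem 1(a) bounds the exponent of any competing procedure by $(1+C\kappa)\Gamma_n$, with the same confidence. Hence $\Gamma_n$ is the optimal exponent, including its leading constant. For normal output, all constants in the proofs are polynomial in $B$, so $B$ may grow like $\sqrt{\log M}$ at a polylogarithmic cost.

The classical limit is a special case. Without the prior term, a minimizer in (2) need move only two coordinates, each by at most $\Delta_x$. For a fixed problem, it follows that
$$\Gamma_n=n\max_{|\alpha|=1}\min_{x\ne x_*}\min_u\big[\alpha_{x_*}D_{x_*}(\mu_{x_*},u-\mu_{x_*})+\alpha_xD_x(\mu_x,u-\mu_x)\big]+O(1).$$
The coefficient of $n$ is the exponent of Russo (2020). For normal output it is also that of Glynn and Juneja (2004).

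### 3.3 Proofs of Theorem 1 and Corollary 1

Most alternatives may never be sampled, so we avoid any normal approximation to the posterior. We first show that a large rate controls all coordinates, and then use log-concavity.

Let $\|h\|_\xi^2=h^\top Qh+\sum_z\xi_zh_z^2$. We have $D_z(a,u)=u^2\int_0^1(1-s)A_z''(a+su)\,ds$, and $\log A''$ is Lipschitz on compact sets. Thus, whenever $a,a',h$ are bounded in sup norm by a constant,
$$c\|h\|_\xi^2\le I_{a,\xi}(h)\le C\|h\|_\xi^2,\tag{5}$$
$$I_{a',\xi}((1+\tau)h)\le(1+C\tau)I_{a,\xi}(h)\quad\text{if }\|a-a'\|_\infty\le\tau\le1.\tag{6}$$
Put $R=2B+3$. Call a problem *bounded* if $\|a\|_\infty\le B+1$ and all $g_x\le R$, and associate with it the norm
$$\nu(h)=\max\Big\{\frac{\|h\|_\infty}{3R},\ \max_{x\ne y}\frac{|h_x-h_y|}{g_x}\Big\}.$$

**Lemma 1** For a bounded problem and $|\xi|=n$, write $G=G(a,y,g,\xi)$. Then:

(i) $G\le Cn$.

(ii) $G\nu(h)^2\le C\|h\|_\xi^2$ for all $h$.

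(iii) If $I_{a,\xi}(h)\le G$, then $\|h\|_\infty\le C$.

*Proof.* By the triangle inequality, some $x$ has $\sigma^2:=\operatorname{Var}(\mu_x-\mu_y)$ at least a quarter of the largest variance of a difference. The vector $h=g_xQ^{-1}(e_x-e_y)/\sigma^2$ is feasible. By (1) and Cauchy–Schwarz, $h^\top Qh\le4R^2B$ and $\|h\|_\infty\le2R\sqrt B$. Now (5) gives (i).

For (ii), scale so that $\nu(h)=1$. If $|h_x-h_y|=g_x$ for some $x$, then $h$ or $-h$ is feasible and (5) applies. Otherwise $\|h\|_\infty=3R$, and any two coordinates differ by at most $2R$. Then every $|h_z|\ge R$, so $\|h\|_\xi^2\ge nR^2\ge cG$ by (i).

If $\nu(h)\ge1$, then convexity, (5) and (ii) give $I_{a,\xi}(h)\ge\nu(h)I_{a,\xi}(h/\nu(h))\ge c\nu(h)G$. This proves (iii). □

For the rest of this subsection, condition on the history. Write $\Pi$ for the posterior, $e^{-U}$ for its density, $\theta$ for its mean, $N$ for the counts, and $I_a=I_{a,N}$. The allocation rule cancels in Bayes' formula, so $U(a)$ equals $\frac12a^\top Qa+\sum_zN_zA_z(a_z)$ plus an affine function. Hence
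$$U(a+h)-U(a)-\nabla U(a)^\top h=I_a(h).\tag{7}$$
For $0<s<1$, define
$$\Lambda_s(a,h)=(1-s)U(a)+sU(a+h)-U(a+sh)=sI_a(h)-I_a(sh).$$
By convexity, $\Lambda_s(a,\tau h)$ is nondecreasing in $\tau\ge0$.

We use the Prékopa–Leindler inequality (Prékopa 1973): if nonnegative measurable functions satisfy $F((1-s)a+sb)\ge F_0(a)^{1-s}F_1(b)^s$ for all $a,b$, then $\int F\ge(\int F_0)^{1-s}(\int F_1)^s$. Its use in part (i) below follows Maurey (1991) and Bobkov and Ledoux (2000).

**Lemma 2** Let $T$ be a Borel set with $\Pi(T)=e^{-L}>0$, and let $u>0$.

(i) Fix $s\in(0,1)$. For all $a$ outside a set of mass at most $e^{-u}$, there is $h$ with $a+h\in T$ and $\Lambda_s(a,h)<u+sL$.

(ii) Suppose that $S\subset[-B,B]^M$, $\Pi(S)\ge2e^{-u}$, $\|h\|_\infty\le C$, and $S+h\subset T$. Then, for $0<s\le1$,
$$L\le(1+Cs)\sup_{a\in S}I_a(h)+2u/s.$$

*Proof.* For (i), let $S$ be the exceptional set, which is closed. Take $F_0=e^{-U}1_S$, $F_1=e^{-U}1_T$, and $F=e^{-U-u-sL}$. The inequality gives $\Pi(S)^{1-s}\le e^{-u}$.

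For (ii), note that $\int e^{U(a)-U(a-sh)}\,\Pi(da)=1$. By Markov's inequality and (7), a subset $S'\subset S$ of mass at least $e^{-u}$ satisfies $s\nabla U(a)^\top h\le u+I_a(-sh)$. By (5), $I_a(-sh)\le Cs^2I_a(h)$. On $S'$, therefore,
$$U(a+h)-U(a)\le(1+Cs)I_a(h)+u/s.$$
Insert this in $\Pi(T)\ge\int_{S'}e^{U(a)-U(a+h)}\,\Pi(da)$. □

**Lemma 3** For $\ell\ge\log(2M)$, there is a set $\mathcal G$ with $\Pi(\mathcal G)\ge1-e^{-3\ell}$ and the following property. Let $\nu$ be the norm of any bounded problem, and suppose that $\gamma\nu(h)^2\le\|h\|_N^2$ for all $h$, where $\gamma/\ell$ exceeds a suitable constant. Then
$$\nu(\theta-a)\le C\sqrt{\ell/\gamma}\qquad\text{for all }a\in\mathcal G\cap[-B,B]^M.$$

*Proof.* A half-space containing the mean of a log-concave density has mass at least $1/e$ (Lovász and Vempala 2007). There are at most $e^{2\ell}$ vectors $q$ of the form $\pm e_x$ or $e_x-e_z$ with $x\ne z$. For each, apply Lemma 2(i) to $T=\{b:q^\top b\ge q^\top\theta\}$ with $s=1/2$ and $u=5\ell$. Let $\mathcal G$ be the complement of the union of the exceptional sets.

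The norm $\nu$ is a maximum of positive multiples of these functionals. Given $a\in\mathcal G\cap[-B,B]^M$, use the functional that attains $\nu(\theta-a)$. We obtain $h$ with $\nu(h)\ge\nu(\theta-a)$ and $\Lambda_{1/2}(a,h)\le6\ell$.

Put $h'=h/\max\{1,\nu(h)\}$, so that $\|h'\|_\infty\le3R$. Between $a$ and $a+h'$, the Hessian of $U$ is at least $c(Q+\operatorname{diag}N)$. Hence
$$6\ell\ge\Lambda_{1/2}(a,h')\ge c\|h'\|_N^2\ge c\gamma\min\{1,\nu(h)^2\}.$$
For large $\gamma/\ell$, this forces $\nu(h)^2\le C\ell/\gamma$. □

*Proof of Theorem 1.* For each $y$, put
$$T_y=\{b:b_x\ge b_y\text{ for some }x\ne y\},\qquad L_y=-\log\Pi(T_y),\qquad\Omega_y=[-B,B]^M\setminus T_y.$$
Abbreviate $G(a)=G(a,N)$. Conditionally on the history, $\mu$ has law $\Pi$, so it suffices to bound the posterior mass of the exceptions.

*Part (b).* Apply Lemma 2(i) to $T_y$ with $u=3\ell$ and $s=\min\{s_0,\sqrt{\ell/L_y}\}$, where $s_0$ is a small constant. For a nonexceptional $a\in\Omega_y$, the resulting $h$ is feasible. Shrink it to $h'$ with $I_a(h')=G(a)$. Lemma 1(iii) and (5) give $I_a(sh')\le Cs^2G(a)$, so
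$$s(1-Cs)G(a)\le\Lambda_s(a,h')\le3\ell+sL_y.$$
Thus $G(a)\le L_y+C(\sqrt{\ell L_y}+\ell)$, and so $\sqrt{G(a)}\le\sqrt{L_y}+C\sqrt\ell$.

If also $a\in\mathcal G$ and $G(a)/\ell$ exceeds a large constant, Lemmas 1(ii) and 3 give $\nu(\theta-a)<1$ for the problem $(a,y,\Delta(a))$. This implies $x_*^n=y$. For smaller $G(a)$, the claim is trivial. The exceptions have total mass at most $(M+1)e^{-3\ell}$.

*Part (a).* For a large constant $C_0$, let
$$S=\{a\in\Omega_y\cap\mathcal G:\sqrt{L_y}>\sqrt{G(a)}+C_0\sqrt\ell\}.$$
We claim that $\Pi(S)\le e^{-3\ell}$. Suppose not. Fix a large constant $C_1$, independent of $C_0$, and split $S$ into $M$ pieces. One piece is $S\cap\{G>C_1\ell\}$, and the rest of $S$ is divided according to the first $x$ attaining the minimum in (2). Some piece $S'$ has mass at least $2e^{-4\ell}$.

Suppose first that $S'$ is the piece belonging to a challenger $x$. Choose $a^0\in S'$ with $\Delta_x(a^0)\ge\frac12\sup_{S'}\Delta_x$, and let $h^0$ attain its $t_x$. Then $S'+2h^0\subset T_y$. By Lemma 1(iii) and (5), $I_a(2h^0)\le CG(a^0)\le C\ell$ on $S'$. Lemma 2(ii) with $s=1$ gives $L_y\le C\ell$.

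Suppose instead that $G>C_1\ell$ on $S'$. Choose $a^0\in S'$ with $G(a^0)\le2\inf_{S'}G$, and let $h^0$ attain $G(a^0)$. By Lemmas 1(ii) and 3, every $a\in S'$ satisfies
$$\|\theta-a\|_\infty\le\tau,\qquad|\theta_y-\theta_x-\Delta_x(a)|\le\tau\Delta_x(a)\quad\text{for all }x,$$
where $\tau=C\sqrt{\ell/G(a^0)}$ is at most $1/4$ if $C_1$ is large. Thus $\|a-a^0\|_\infty\le2\tau$ and $\Delta_x(a)\le(1+3\tau)\Delta_x(a^0)$, so $S'+(1+3\tau)h^0\subset T_y$. By (6) and Lemma 2(ii) with $s=\tau$,
$$L_y\le(1+C\tau)G(a^0)+8\ell/\tau\le G(a^0)+C\sqrt{\ell G(a^0)}.$$

In both cases, $a^0\in S$ is contradicted when $C_0$ is large. This proves the claim and settles the case $\hat x=x_*$. Finally, $\hat x\ne x_*$ has posterior probability $e^{-L_{\hat x}}$, so the event $\{\hat x\ne x_*,\ L_{\hat x}>3\ell\}$ has probability at most $e^{-3\ell}$. The exceptions total at most $(M+2)e^{-3\ell}\le e^{-\ell}$. □

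*Proof of Corollary 1.* The probability that $\mu$ lies in a given history-dependent set of posterior mass below $e^{-3\ell}$ is at most $e^{-3\ell}$. We may therefore assume that $\Pi([-B,B]^M)\ge e^{-3\ell}$.

Let $y=x_*^n$. The function $u\mapsto\Pi(a_x-a_y\ge u)$ is log-concave. It is at least $e^{-3\ell}$ at $-2B$ and at most $e^{-L_y}$ at $0$. If $L_y\ge4\ell$, it is consequently at most $e^{-L_y-u/(2B)}$ for $u\ge0$, and $v^n\le2Be^{-L_y}$. Theorem 1(b) now gives the lower bound on $\log_+(1/v^n)$. If $L_y<4\ell$, it gives $G\le C\ell$, and that bound is trivial.

For the upper bound, repeat the proof of (a) with $L_y$ replaced by $\log_+(1/V_y)$, where $V_y=\max_x\int(a_x-a_y)_+\,d\Pi$. Restrict $S$ to $\Delta_{\min}(a)\ge e^{-\ell}$, and use the shifts $3h^0$ and $(1+4\tau)h^0$. For the challenger $x$ of $h^0$, the shifted set lies in $\{b_x-b_y\ge e^{-\ell}\}$ or $\{b_x-b_y\ge\tau e^{-\ell}\}$, respectively. This adds $\ell$ to the first bound and $\ell+\log(1/\tau)\le2\ell/\tau$ to the second, which settles the case $x_*^n=x_*$.

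If $x_*^n\ne x_*$, then $\mu$ lies in $\{a:\max_xa_x-a_{x_*^n}\ge e^{-\ell}\}$. We may assume that this set has mass at least $e^{-3\ell}$, and then $v^n\ge e^{-4\ell}/M$. The exceptions total at most $(2M+4)e^{-3\ell}\le e^{-\ell}$. □

### 3.4 Proof of Theorem 2

We first show that a single batch, scaled up to the full budget, is nearly optimal for its own problem. We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6) in the following form. Let $X_k$ be independent centered matrices with at most $M$ rows and columns. Suppose that $\|X_k\|\le b$, and that $\sum\mathbb EX_kX_k^\top$ and $\sum\mathbb EX_k^\top X_k$ have norm at most $v$. Then, for $\ell\ge\log(2M)$,
$$\Big\|\sum_kX_k\Big\|\le C(\sqrt{v\ell}+b\ell)\quad\text{with probability at least }1-e^{-5\ell}.\tag{8}$$

**Lemma 4** Consider a batch of size $m\ge1$ whose problem $(\theta,y,g)$ is bounded. Write $G(\cdot)=G(\theta,y,g,\cdot)$, and let $\Gamma'$ be its maximum over allocations with total $n$. Put $r=n/m$, and let $\xi$ be $r$ times the vector of counts in the batch. With conditional probability at least $1-e^{-4\ell}$,
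$$G(\xi)\ge(1-C\kappa)\Gamma'-Cr\ell/\kappa.$$

*Proof.* Let $w^k,h^k$ be the successive weights and minimizers. They are determined at the start of the batch, so the sampled alternatives $z_k$ are conditionally independent. Put $\bar\xi=r\sum_kw^k$ and $\bar G=G(\bar\xi)$.

*The planned allocation.* By Lemma 1(iii), the rewards $d_z^k=D_z(\theta_z,h_z^k)$ lie in $[0,C]$. Since no final weight exceeds one, for every $z$,
$$\frac{\kappa}{1+C\kappa}\sum_kd_z^k\le\sum_k\log(1+\kappa d_z^k)\le\log M+\kappa\sum_k\langle w^k,d^k\rangle.$$
Average this over $z$ with the proportions $\alpha$ that attain $\Gamma'$. Each $h^k$ is feasible, so
$$m\Gamma'\le\sum_k\Big[\tfrac12(h^k)^\top Qh^k+n\langle\alpha,d^k\rangle\Big]\le(1+C\kappa)\Big[\sum_kG(nw^k)+\frac{n\ell}{\kappa}\Big].$$
By concavity, $\bar G\ge(1-C\kappa)\Gamma'-r\ell/\kappa$. Since $\sqrt{r\ell\bar G}\le\kappa\Gamma'+r\ell/\kappa$, it remains to prove that
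$$G(\xi)\ge\bar G-C\sqrt{r\ell\bar G}.\tag{9}$$
We may assume that $\bar G/(r\ell)$ exceeds a large constant, since otherwise (9) is trivial.

*The realized allocation.* Let $V=Q+\operatorname{diag}\bar\xi$. Lemma 1(ii) gives $(V^{-1})_{zz}\le C/\bar G$. The positive semidefinite matrices $rV^{-1/2}e_{z_k}e_{z_k}^\top V^{-1/2}$ therefore have norm at most $Cr/\bar G$, and their means sum to at most the identity. Centering them and applying (8) with $b=v=Cr/\bar G$ gives
$$\|u\|_\xi^2\ge\tfrac12\|u\|_{\bar\xi}^2\quad\text{for all }u.\tag{10}$$

Fix $x\ne y$, and let $\bar h$ maximize $h_x-h_y$ on the compact convex set $\{I_{\theta,\bar\xi}\le\bar G\}$. Then $I_{\theta,\bar\xi}(\bar h)=\bar G$, and $\nabla I_{\theta,\bar\xi}(\bar h)$ is a positive multiple of $e_x-e_y$. Also $\bar h_x-\bar h_y\le g_x$, since otherwise shrinking $\bar h$ would contradict the definition of $\bar G$. By Lemma 1(iii) and (5), $\|\bar h\|_\infty\le C$ and $\sum_z\bar\xi_z\bar h_z^2\le C\bar G$.

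Put $\zeta=\nabla I_{\theta,\xi}(\bar h)-\nabla I_{\theta,\bar\xi}(\bar h)$. We apply (8) twice more:

- The scalar $I_{\theta,\xi}(\bar h)-\bar G$ is a centered sum with $b=Cr$ and $v=Cr\bar G$.
- The vector $V^{-1/2}\zeta$ is a centered sum with $b=Cr/\sqrt{\bar G}$ and $v\le(Cr/\bar G)\sum_z\bar\xi_z\bar h_z^2\le Cr$.

This gives
$$I_{\theta,\xi}(\bar h)\ge\bar G-C\sqrt{r\ell\bar G},\qquad\|V^{-1/2}\zeta\|\le C\sqrt{r\ell}.$$
Now let $h=\bar h+u$ satisfy $h_x-h_y\ge g_x$. Then $\nabla I_{\theta,\bar\xi}(\bar h)^\top u\ge0$, and the exact expansion about $\bar h$ yields
$$I_{\theta,\xi}(h)\ge I_{\theta,\xi}(\bar h)-C\sqrt{r\ell}\,\|u\|_{\bar\xi}+I_{\theta+\bar h,\xi}(u).$$
If $\|u\|_{\bar\xi}\le\sqrt{\bar G}$, this is at least the right side of (9).

On the sphere $\|u\|_{\bar\xi}=\sqrt{\bar G}$, Lemma 1(ii) gives $\|u\|_\infty\le C$, so the last term is at least $c\bar G$ by (5) and (10). Outside the sphere, convexity makes that term at least $c\sqrt{\bar G}\|u\|_{\bar\xi}$, which dominates the negative term. This proves (9). In all, we used (8) fewer than $2M\le e^\ell$ times. □

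*Proof of Theorem 2.* We may assume that $\kappa$ is below a small constant, since otherwise the claim is vacuous. Apply Lemma 4 to each batch with a bounded problem. With $4\ell$ in place of $\ell$, apply Lemma 3 after each batch, and Theorem 1(b) and Corollary 1 at the end. Since $J\le e^{2\ell}$, the total failure probability is at most $(2J+2)e^{-4\ell}\le e^{-\ell}$. We work on (4), outside these failures.

By Lemma 1(i), $n\ge c\ell^2/\kappa^3\ge J$. Every batch size thus lies between $n/(2J)$ and $2n/J$, and $r\le4\ell/\kappa$.

We show by induction that the problem of batch $j$ is bounded and satisfies
$$\frac{\Delta_x+\Delta_y}{4B}\le g_x\le2(\Delta_x+\varepsilon_j),\qquad x\ne y.\tag{11}$$
This holds for $j=1$, where $\theta=0$ and $g_x=1$. Suppose that it holds for $j$, and let $\Gamma^j$ and $\xi^j$ be the quantities $\Gamma'$ and $\xi$ of Lemma 4 for this batch.

Let $\xi^*$ attain $\Gamma_n$. Lemma 1(ii) for the true problem, the triangle inequality and (11) give
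$$|h_x-h_y|\le C(\Delta_x+\Delta_y)\frac{\|h\|_{\xi^*}}{\sqrt{\Gamma_n}}\le Cg_x\frac{\|h\|_{\xi^*}}{\sqrt{\Gamma_n}}\quad\text{for all }h.$$
Apply this to a minimizer for $G(\theta,y,g,\xi^*)$, which is bounded by Lemma 1(iii). By (5), $\Gamma^j\ge c\Gamma_n$. Since $r\ell/\kappa\le4\kappa\Gamma_n$, Lemma 4 yields
$$G(\theta,y,g,\xi^j)\ge(1-C\kappa)\Gamma^j\ge c\Gamma_n.\tag{12}$$

Let $N$ be the cumulative counts after the batch, and $\nu$ the norm of its problem. By Lemma 1(ii) and (12),
$$\|h\|_N^2\ge r^{-1}\|h\|_{\xi^j}^2\ge c\ell\kappa^{-2}\nu(h)^2.$$
Lemma 3 shows that the new posterior mean $\theta'$ satisfies $\nu(\theta'-\mu)\le C\kappa$. By the upper bound in (11), for all $x$,
$$\|\theta'-\mu\|_\infty\le\tau,\qquad|\theta'_{x_*}-\theta'_x-\Delta_x|\le\tau(\Delta_x+\varepsilon_{j+1}),\tag{13}$$
where $\tau=C\kappa\le1/4$. This constant does not depend on $j$, because the constants in (11) do not.

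For the new incumbent $y'$, (13) gives
$$0\le\theta'_{y'}-\theta'_{x_*}\le-(1-\tau)\Delta_{y'}+\tau\varepsilon_{j+1}.$$
Therefore
$$\Delta_{y'}\le\varepsilon_{j+1}/3,\qquad1-\tau\le\frac{g'_x}{\Delta_x+\varepsilon_{j+1}}\le1+2\tau.\tag{14}$$
The new problem is bounded by (13) and satisfies (11) by (14). This completes the induction.

For $j\ge1+2\ell$, we have $\varepsilon_j\le\kappa\Delta_{\min}$. Then (13) and (14) show that batch $j$ has $y=x_*$, $\|\theta-\mu\|_\infty\le C\kappa$, and $|g_x/\Delta_x-1|\le C\kappa$. A minimizer for either the batch problem or the true problem, multiplied by $1+C\kappa$, is feasible for the other. By Lemma 1(iii) and (6), their rates agree within a factor $1+C\kappa$ at every allocation with total $n$. Thus (12) gives
$$G(\mu,\xi^j)\ge(1-C\kappa)\Gamma_n.$$

The vector $N^n$ is the average of the $\xi^j$, weighted by batch size. The batches with $j<1+2\ell$ have total weight at most $6\kappa$. Concavity and positivity give $G(\mu,N^n)\ge(1-C\kappa)\Gamma_n$. Since $\ell\le\kappa^2\Gamma_n$, Theorem 1(b) and Corollary 1 complete the proof. □

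## 4 A GAUSSIAN MARKOV EXAMPLE

Unlike mCEI, our procedure must know the budget. This is unavoidable, because the optimal number of replications of an alternative can *decrease* as the budget grows.

Let $K$ be a multiple of 6. Take independent variables $\mu_1\sim\mathcal N(0,K^{-2})$, $\mu_2\sim\mathcal N(-5.5,1)$ and $Z_3,Z_4\sim\mathcal N(0,K^{-1})$, and set $\mu_x=\mu_2+4+Z_x$ for $x=3,4$. This prior is Markov on the path $3$–$2$–$4$ together with an isolated vertex. The output is normal, with $\lambda_2^2=2/3$ and all other variances equal to one. Condition (1) holds with $B=7$.

**Theorem 3** (The budget must be known.) There is $c_0>0$ such that the following holds in this example for all large $K$, for any selection rule and any allocation rule that does not depend on the budget. With probability at least $1/3$, we have $\|\mu\|_\infty\le7$, $\Delta_{\min}\ge1/2$, and $\Gamma_n\ge c_0K$ for both $n\in\{K/6,6K\}$, but $\log(1/p^n)\le(1-c_0)\Gamma_n$ for at least one of these budgets.

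*Proof.* The event $\mu_2\in[-6,-5]$ has probability above $0.38$. On it, put $\delta=-\mu_2-4\in[1,2]$. Up to errors vanishing in probability as $K\to\infty$, we have $x_*=1$, $\Delta_3=\Delta_4=\delta$, and $\Delta_2=\delta+4\ge3\delta$.

Let $\psi(u)=u/(1+u)$ and $\xi=Ka$ with $|a|\le6$. The posterior precisions of $\mu_2$ and $\mu_3$, divided by $K$, converge uniformly in $a$ to
$$P_2=\tfrac32a_2+\psi(a_3)+\psi(a_4),\qquad P_3=a_3+\psi\big(\tfrac32a_2+\psi(a_4)\big).$$
The limit $P_4$ is symmetric to $P_3$, and the variance of $\mu_1$ is negligible. Since $a_3\le7\psi(a_3)$, we have $P_3\le7P_2$, so alternative 2 can be dropped from the limiting minimum. By (3), uniformly in $a$,
$$G(\mu,Ka)/K=\tfrac12\delta^2F(a)+o(1),\qquad F=\min\{P_3,P_4\}.$$

When $|a|=1/6$, sampling only alternative 2 gives $F=1/5$, while always $F\le1/6+a_2/2$.

When $|a|=6$, the choice $a_3=a_4=3$ gives $F=24/7$. Since $F$ is concave and symmetric in $a_3,a_4$, averaging these two coordinates cannot reduce it. Using the tangent to $\psi$ at $3/4$, we get
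$$F(a)\le3-\frac{a_2}{2}+\psi\Big(\frac34+\frac32a_2\Big)\le\frac{24}{7}-\frac{a_2}{98}.$$

If $N_2^{K/6}\le K/30$, the rule attains at most $11/12+o(1)$ of the optimal rate at the first budget. Otherwise $N_2^{6K}>K/30$, and it attains at most $1-1/10080+o(1)$ of the optimal rate at the second. Theorem 1(a) with $\ell=\log K$ transfers this loss to $\log(1/p^n)$. □

By Theorem 2, LCEI with its default parameters attains a ratio tending to one at either budget on this event.

## 5 CONCLUSION

Under condition (1) and for bounded values, we have identified the posterior error exponent of every allocation rule for correlated Gaussian priors and exponential-family output. The same exponent governs the largest CEI when the smallest gap is not extremely small. On the event (4), a look-ahead variant of CEI attains the optimal exponent up to a factor $1-C\kappa$. In this sense, $\Gamma_n$ measures the difficulty of a problem, and $M$ enters the error terms only through its logarithm.

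The guarantees concern posterior error under a correctly specified prior, rather than frequentist error at a fixed $\mu$. They exclude families with a restricted natural parameter, such as the exponential distribution. LCEI ranks challengers by the exponents $t_x$ instead of their exact CEI values, and each replication requires $M-1$ convex minimizations, which are explicit for normal output. We have not optimized the constants or tested the procedure numerically. The largest fraction of $\Gamma_n$ that can be guaranteed without knowing the budget remains open.

## REFERENCES

Bandyopadhyay, A., S. Juneja, and S. Agrawal. 2024. "Optimal Top-Two Method For Best Arm Identification And Fluid Analysis". In *Advances in Neural Information Processing Systems* 37.

Bobkov, S. G., and M. Ledoux. 2000. "From Brunn–Minkowski To Brascamp–Lieb And To Logarithmic Sobolev Inequalities". *Geometric and Functional Analysis* 10: 1028–1052.

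Camilleri, R., J. Katz-Samuels, and K. Jamieson. 2021. "High-Dimensional Experimental Design And Kernel Bandits". In *Proceedings of the 38th International Conference on Machine Learning*.

Chen, Y., and I. O. Ryzhov. 2017. "Rate-Optimality Of The Complete Expected Improvement Criterion". In *Proceedings of the 2017 Winter Simulation Conference*.

Chen, Y., and I. O. Ryzhov. 2019. "Complete Expected Improvement Converges To An Optimal Budget Allocation". *Advances in Applied Probability* 51 (1): 209–235.

Chen, Y., and I. O. Ryzhov. 2023. "Balancing Optimal Large Deviations In Sequential Selection". *Management Science* 69 (6): 3457–3473.

Degenne, R., W. M. Koolen, and P. Ménard. 2019. "Non-Asymptotic Pure Exploration By Solving Games". In *Advances in Neural Information Processing Systems* 32.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective On Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

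Goldberger, M. 2026. "Fundamental Limitations Of Fixed-Budget Best-Arm Identification". arXiv:2607.11635.

Jun, K.-S., L. Jain, B. Mason, and H. Nassif. 2021. "Improved Confidence Bounds For The Linear Logistic Model And Applications To Bandits". In *Proceedings of the 38th International Conference on Machine Learning*.

Katz-Samuels, J., L. Jain, Z. Karnin, and K. Jamieson. 2020. "An Empirical Process Approach To The Union Bound: Practical Algorithms For Combinatorial And Linear Bandits". In *Advances in Neural Information Processing Systems* 33.

Li, Z., K. Jamieson, and L. Jain. 2024. "Optimal Exploration Is No Harder Than Thompson Sampling". In *Proceedings of the 27th International Conference on Artificial Intelligence and Statistics*.

Li, Z., and Y. Wan. 2026. "Large Deviations In Ranking And Selection: Limits And Value Of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

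Lovász, L., and S. Vempala. 2007. "The Geometry Of Logconcave Functions And Sampling Algorithms". *Random Structures and Algorithms* 30 (3): 307–358.

Maurey, B. 1991. "Some Deviation Inequalities". *Geometric and Functional Analysis* 1: 188–197.

Ménard, P. 2019. "Gradient Ascent For Active Exploration In Bandit Problems". arXiv:1905.08165.

Prékopa, A. 1973. "On Logarithmic Concave Measures And Functions". *Acta Scientiarum Mathematicarum* 34: 335–343.

Qin, C., D. Klabjan, and D. Russo. 2017. "Improving The Expected Improvement Algorithm". In *Advances in Neural Information Processing Systems* 30.

Russo, D. 2020. "Simple Bayesian Algorithms For Best-Arm Identification". *Operations Research* 68 (6): 1625–1647.

Salemi, P., B. L. Nelson, and J. Staum. 2014. "Discrete Optimization Via Simulation Using Gaussian Markov Random Fields". In *Proceedings of the 2014 Winter Simulation Conference*, 3809–3820.

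Soare, M., A. Lazaric, and R. Munos. 2014. "Best-Arm Identification In Linear Bandits". In *Advances in Neural Information Processing Systems* 27.

Tropp, J. A. 2012. "User-Friendly Tail Bounds For Sums Of Random Matrices". *Foundations of Computational Mathematics* 12: 389–434.
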